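\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{parskip}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Threshold Optimality\\ in the Experiment-rich Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An experimenter with an unlimited supply of experiments wants to find, in as few observations as possible, one whose effect reaches a given level with high posterior probability. Schmit, Shah and Johari showed that it is optimal to run the experiments one at a time, rejecting each when its sufficient statistic falls below a threshold. We give a short, self-contained proof for an arbitrary prior and an arbitrary one-parameter exponential family. It uses one correlation inequality, one increasing sequence of functions and two telescoping sums, and it covers policies that return to earlier experiments. We also recover the results on computing the thresholds, and settle what should be done when the statistic equals the threshold.
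\end{abstract}

\section{Introduction}

An organization that runs A/B tests often has more ideas than visitors to test them on. Each observation spent on a doubtful experiment could have gone to a new one. \citet{ssj} call this the \emph{experiment-rich regime}, and ask which allocation of observations minimizes the expected time to a discovery. Their main theorem (Theorem~4 in the arXiv version, whose numbering we use) says that a sequence of rejection thresholds describes an optimal policy.

Their proof has several stages. An exchange argument rules out returning to old experiments. The problem is then truncated at $k$ observations per experiment, and backward induction gives thresholds for each $k$. Further arguments address the convergence of the costs and of the thresholds as $k\to\infty$. Finally, a tail estimate for stopping times compares the limit with an arbitrary policy.

In this paper we work with the untruncated problem directly. We iterate its Bellman operator from zero. The iterates increase, and each is monotone in the sufficient statistic, so their limit defines a threshold policy. One telescoping sum shows that this policy costs at most the limit. A second shows that every policy, sequential or not, costs at least each iterate. The exchange argument, the truncation, the convergence of thresholds and the tail estimate are all unnecessary. We do not even need to know that the optimal cost is finite.

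Section~\ref{sec:model} sets up the model. Section~\ref{sec:optimal} states the main theorem, followed by the results on truncation and computation, which now come after it as consequences. Section~\ref{sec:ties} studies ties at the threshold. The original tie-breaking rule is valid for all the usual families, but we show by an example that it needs a qualification in general.

The proofs are collected in the appendix. The whole proof of the main theorem is Appendix~\ref{app:main}.

\subsection{Related work}

The ingredients of our proof are known. Our contribution is to combine them so that nothing else is needed.

The closest work besides \citet{ssj} concerns priors with two points. \citet{lai} solve a search problem of this kind among policies that never return to an abandoned experiment, and \citet{ck} allow returns for Bernoulli outcomes. Recently, \citet{krz} minimized the time to discovery for any two densities. They introduce a discount factor, prove monotonicity by iterating a restart operator from zero, apply the Gittins index theorem, and remove the discount. For a second problem, with a terminal reward, they exclude returns using a superharmonic function that is additive over experiments. Steps~1 and~3 of our proof use the same two ideas. Applying the additive bound to the undiscounted iterates themselves lets us dispense with both discounting and the index theorem.

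The restart operator is due to \citet{kv}. Iteration from zero and the telescoping bound in our Step~2 are standard for nonnegative costs; see \citet{strauch} and \citet[Chapter~4]{bertsekas}. Keeping a separate account for each experiment is in the spirit of the proof of the index theorem by \citet{weber}. \citet{dtw} give an index policy for driving one of several Markov chains to a target, and \citet{streeter} studies the optimality of repeating one stopping rule on fresh runs.

Stopping boundaries for a single experiment from an exponential family go back to \citet{sobel}. The monotonicity in Lemma~\ref{lem:mono} is a standard consequence of monotone likelihood ratios. Versions of it appear in \citet{yu} and, with a covariance argument like ours, in \citet{ew}.

\section{Model and objective}
\label{sec:model}

We use the model of \citet{ssj}.

{\bf Experiments.} Experiments $i=1,2,\ldots$ have independent real effects $\mu_i$ with a known prior $\pi$. Given the effects, all observations are independent, and an observation $X$ of an experiment with effect $\mu$ has density $h(u)\exp(\mu S(u)-A(\mu))$. Thus $S(X)$ has law
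\[
F_\mu(dy)=e^{\mu y-A(\mu)}\,\nu(dy)
\]
for a measure $\nu$ that does not depend on $\mu$.

{\bf States.} An experiment is in state $(n,x)$ if it has received $n$ observations and $S_n=S(X_1)+\dots+S(X_n)$ equals $x$. A fresh experiment is in state $o=(0,0)$. The posterior in state $(n,x)$ is
\[
\pi_{n,x}(d\mu)=\frac{e^{\mu x-nA(\mu)}\,\pi(d\mu)}{L_n(x)},
\qquad L_n(x)=\int e^{\mu x-nA(\mu)}\,\pi(d\mu).
\]
For $n\ge1$ we let $x$ range over $J_n=\{x:L_n(x)<\infty\}$, which is an interval because $L_n$ is convex. Since $\int L_{n+1}(x+y)\,\nu(dy)=L_n(x)$, an experiment almost surely stays among these states. The expected value of a function $v$ of the state after one more observation is
\[
Pv(n,x)=\iint v(n+1,x+y)\,F_\mu(dy)\,\pi_{n,x}(d\mu).
\]

{\bf Policies.} A policy uses the history $\cF_t$ of the first $t$ choices and outcomes to choose the experiment observed next. The likelihood factors over experiments, so under any policy the chosen experiment moves according to $P$ and the others keep their states. To \emph{start from $z$} means that one experiment is in state $z$ and the rest are fresh.

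{\bf Discoveries.} Fix a level $s$ and a tolerance $\alpha$ with $0<\alpha<\pi(\mu<s)<1$, and put $q(z)=\pi_z(\mu<s)$.

\begin{definition}[Discovery]
An experiment is a \emph{discovery} when its state lies in $D=\{z:q(z)<\alpha\}$.
\end{definition}

Note that $o\notin D$.

{\bf Objective.} Let $\tau$ be the total number of observations taken until some experiment is a discovery. The aim is to minimize $\E[\tau]$. We write $T^*$ for the infimum over all policies, starting from $o$.

\section{Optimal policy}
\label{sec:optimal}

We first construct a policy, then state that it is optimal and has threshold form, and lastly explain how to compute it.

\subsection{Constructing the policy}

Call a function of the state \emph{decreasing} if it is nonincreasing in $x$ for each $n$. The exponential family enters through the following lemma.

\begin{lemma}
\label{lem:mono}
There are $a_n\in[-\infty,\infty]$ such that $(n,x)\in D$ if and only if $x>a_n$. Moreover, if $v$ is bounded and decreasing, then so is $Pv$.
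\end{lemma}

Short of a discovery, a sequential policy has two actions. It can \emph{Continue}, and observe the current experiment again, or \emph{Reject}, and observe a fresh one. Accordingly, set $v_0=0$ and
\begin{equation}
\label{eq:iterate}
v_{j+1}(z)=
\begin{cases}
0, & z\in D,\\
1+\min\{Pv_j(z),\,Pv_j(o)\}, & z\notin D.
\end{cases}
\end{equation}
The right side is monotone in $v_j$, and $v_1\ge v_0$. Hence the $v_j$ increase to a limit $V$ with values in $[0,\infty]$. By monotone convergence, $V$ solves the Bellman equation
\begin{equation}
\label{eq:bellman}
V=0 \text{ on } D,\qquad V(z)=1+\min\{PV(z),\,PV(o)\}\text{ for } z\notin D.
\end{equation}
The \emph{greedy policy} stops if the current state $z$ is in $D$. Otherwise it rejects if $PV(z)>PV(o)$, and continues if not.

\subsection{Characterizing the optimal policy}

Call the family \emph{regular} if, for each $n$, every atom of $S_n$ has an open interval of probability zero immediately to its right. This holds whenever $S(X)$ is atomless, lattice-valued or finitely valued, and so in the normal, Bernoulli, Poisson and gamma models. Regularity matters only for ties.

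\begin{theorem}
\label{thm:main}
From every state $z$, the greedy policy minimizes $\E[\tau]$ over all policies, and the minimum is $V(z)$. There are thresholds $r_n\in[-\infty,\infty]$ such that this policy rejects if $S_n<r_n$, continues if $r_n<S_n\le a_n$, and stops with a discovery if $S_n>a_n$.

For a regular family, the thresholds can be chosen so that the policy almost surely continues whenever $r_n\le S_n\le a_n$.
\end{theorem}

In particular $T^*=V(o)$, and from a fresh start nothing is gained by returning to a rejected experiment, which is Lemma~2 of \citet{ssj}.

The idea of the optimality proof is to credit an experiment in state $z$ with $v_j(o)-v_j(z)$. A fresh experiment has no credit, no experiment has negative credit, and a discovery has credit $v_j(o)$. One observation, wherever it is spent, adds at most one unit of credit on average. So a discovery takes at least $v_j(o)$ observations on average.

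\subsection{Approximating the optimal policy via truncation}

In the \emph{$k$-truncated problem} no experiment may receive more than $k$ observations. Write $V_k(z)$ for its optimal cost, and $T_k^*=V_k(o)$. Here and in the next subsection we assume $T^*<\infty$, since otherwise all policies are equally good. The next result is Theorem~5 of \citet{ssj}.

\begin{theorem}
\label{thm:truncated}
The $k$-truncated problem has an optimal policy of the form in Theorem~\ref{thm:main}, with thresholds $r_n^k$. As $k\to\infty$, we have $T_k^*\to T^*$, and $r_n^k\to r_n$ for each $n$.
\end{theorem}

\subsection{Computing the truncated optimal policy}

Consider a single experiment for which rejection has total cost $\kappa\ge0$. Define $W_\kappa$ backwards from $n=k$. It is zero on $D$, and outside $D$
\[
W_\kappa(k,x)=\kappa,\qquad W_\kappa(n,x)=\min\{1+PW_\kappa(n,x),\,\kappa\}\quad(1\le n<k).
\]
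Put $f(\kappa)=1+PW_\kappa(o)$. The following statement justifies the bisection algorithm of \citet[Theorem~6]{ssj}. In our normalization, $\kappa$ includes the first observation of the next experiment.

\begin{theorem}
\label{thm:bisection}
Suppose $T_k^*<\infty$. For $\kappa=T_k^*$, this recursion gives the thresholds $r_n^k$, and $f(\kappa)=\kappa$. For smaller $\kappa$ we have $f(\kappa)>\kappa$, and for larger $\kappa$ we have $f(\kappa)<\kappa$.
\end{theorem}

\section{Case study: ties at the threshold}
\label{sec:ties}

At $S_n=r_n$ the greedy policy takes the cheaper action, while \citet{ssj} prescribe \emph{Continue}. Theorem~\ref{thm:main} confirms their rule for regular families. For other families the answer depends on a convention: their Bellman equation stops when $S_n\ge a_n$, whereas their definition of a discovery and their theorem stop when $S_n>a_n$.

\begin{proposition}
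\label{prop:ties}
\emph{(a)} If the process stops when $S_n\ge a_n$, then for every family and prior there is an optimal policy that rejects if $S_n<r_n$ and continues if $r_n\le S_n<a_n$.

\emph{(b)} If it stops only when $S_n>a_n$, there is an instance with no optimal threshold policy that continues at $S_1=r_1$.
\end{proposition}

So the original statement holds without qualification under the first convention. Under the second, regularity cannot simply be dropped from the last sentence of Theorem~\ref{thm:main}.

\section{Conclusion}

Threshold optimality rests on two separate facts. Monotone likelihood ratios give the greedy policy its shape, and the supply of identical fresh experiments makes it optimal. Truncation is needed only to compute it.

\paragraph{Further directions}
Steps~2 and~3 of the proof do not use the exponential family. They apply to independent copies of any Markov chain with a target set. To extend the theorem to other observation models, it therefore suffices to find an analogue of Lemma~\ref{lem:mono}.

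\newpage
\appendix

\section{Proofs}

\subsection{Proof of the main theorem}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
We use Chebyshev's correlation inequality. Let $\rho$ and $\rho'=w\rho$ be probability measures on an interval, with $w$ strictly increasing. If $\phi$ is bounded and nonincreasing, then
\begin{equation}
\label{eq:cheb}
\int\phi\,d\rho'-\int\phi\,d\rho
=\frac12\iint\bigl(\phi(u)-\phi(u')\bigr)\bigl(w(u)-w(u')\bigr)\,\rho(du)\,\rho(du')\le0,
\end{equation}
with equality only if $\phi$ is $\rho$-almost surely constant. This applies to $(F_\mu,F_{\mu'})$ for $\mu<\mu'$ and to $(\pi_{n,x},\pi_{n,x'})$ for $x<x'$, since in both cases $w$ is an increasing exponential.

Taking $\phi(\mu)=\mathbf 1\{\mu<s\}$ shows that $q$ is decreasing. It is also continuous on each $J_n$, by dominated convergence, as $e^{\mu x}\le e^{\mu x_0}+e^{\mu x_1}$ for $x_0\le x\le x_1$. This gives $a_n$.

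Now fix $x<x'$ and let $\phi(\mu)=\int v(n+1,x+y)\,F_\mu(dy)$, which is nonincreasing by \eqref{eq:cheb}. Using first that $v$ is decreasing and then \eqref{eq:cheb} again,
\begin{equation}
\label{eq:chain}
Pv(n,x')\le\int\phi\,d\pi_{n,x'}\le\int\phi\,d\pi_{n,x}=Pv(n,x).
\end{equation}
Thus $Pv$ is decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the greedy policy has thresholds.}
By Lemma~\ref{lem:mono} and induction in \eqref{eq:iterate}, every $v_j$ is decreasing, with $0\le v_j\le j$. Hence $PV=\lim_j Pv_j$ is decreasing, and the rejection set
\[
R_n=\{x\in J_n: x\le a_n,\ PV(n,x)>PV(o)\}
\]
is an initial segment of $J_n$. Take $r_n=\sup R_n$, or $r_n=\inf J_n$ if $R_n$ is empty.

For a regular family, if $r_n$ belongs to $R_n$ and is an atom of $S_n$, move $r_n$ into the null interval to its right. In all cases the policy then almost surely does not reject at $S_n=r_n$.

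\emph{Step 2: the greedy policy costs at most $V(z)$.}
Let $Z_t$ be the state of the current experiment at time $t$, with $Z_0=z$. The greedy action attains the minimum in \eqref{eq:bellman}, so $V(Z_t)=1+\E[V(Z_{t+1})\mid\cF_t]$ on $\{\tau>t\}$. By induction on $t$,
\[
V(z)=\E[\tau\wedge t]+\E[V(Z_{\tau\wedge t})]\ge\E[\tau\wedge t].
\]
Letting $t\to\infty$ gives $\E[\tau]\le V(z)$.

\emph{Step 3: every policy costs at least $V(z)$.}
Take any policy started from $z$. We may assume that $\E[\tau]<\infty$. Fix $j$ and put $g=v_j(o)-v_j$. Since $o\notin D$, \eqref{eq:iterate} gives $v_j\le v_j(o)$ and $v_j\le v_{j+1}\le1+Pv_j$. Therefore
\[
g\ge0,\qquad g(o)=0,\qquad g=v_j(o)\text{ on }D,\qquad Pg\le g+1.
\]
Let $G_t$ be the sum of $g$ over the states of all experiments at time $t$. Only finitely many terms are nonzero, and $G_0=g(z)$. An observation changes one term, and raises it by at most $1$ in conditional expectation. At time $\tau$ one term equals $v_j(o)$ and the rest are nonnegative. Hence
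\[
v_j(o)\,\P(\tau\le t)\le\E[G_{\tau\wedge t}]\le g(z)+\E[\tau\wedge t].
\]
Letting $t\to\infty$ gives $\E[\tau]\ge v_j(o)-g(z)=v_j(z)$. Now let $j\to\infty$.
\end{proof}

\subsection{Remaining proofs from Section~\ref{sec:optimal}}

\begin{proof}[Proof of Theorem~\ref{thm:truncated}]
Run \eqref{eq:iterate} on the states with $n\le k$, reading $Pv(k,x)$ as $+\infty$. Steps~1--3 apply unchanged, because Step~3 needs $Pg\le g+1$ only at states that may be observed. This gives an optimal threshold policy, with rejection sets $R_n^k$.

\emph{Costs.} Since $T^*<\infty$, there is an $m$ such that the untruncated greedy policy, started from $o$, succeeds within $m$ observations with probability $p>0$. Repeating such attempts on fresh experiments shows that $T_k^*\le m/p$ for $k\ge m$. From $z=(n,x)$, follow the untruncated greedy policy for $k-n$ observations, and if it has not stopped, start the optimal truncated policy afresh. For $k>\max\{m,n\}$, Markov's inequality and $V(z)\le T^*$ give
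\[
0\le V_k(z)-V(z)\le T_k^*\,\P(\tau>k-n)\le\frac{mT^*}{p(k-n)}.
\]
Thus $T_k^*\to T^*$ and $PV_k\to PV$ pointwise.

\emph{Strict monotonicity.} Call $x<x'$ in $J_n$ a \emph{flat pair at level $c$} if
\[
(n,x)\notin D\quad\text{and}\quad PV(n,x)=PV(n,x')=c\le PV(o).
\]
We claim there is none. A flat pair makes both inequalities in \eqref{eq:chain} equalities for $v=V$. The second forces $\phi$ to be $\pi$-almost surely constant. As $\pi$ is not a point mass, $\phi(\mu)=\phi(\mu')$ for some $\mu<\mu'$. The equality case of \eqref{eq:cheb} then gives $V(n+1,x+y)=c$ for $\nu$-almost every $y$, and the first equality gives the same for $V(n+1,x'+y)$.

Since $Pq(n,x)=q(n,x)\ge\alpha$, we can choose such a $y$ with $(n+1,x+y)\notin D$. Then $1\le c<1+PV(o)$. By \eqref{eq:bellman}, $x+y$ and $x'+y$ form a flat pair in $J_{n+1}$ at level $c-1$. Repeating this produces a negative level, which is impossible.

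\emph{Thresholds.} First let $r_n$ and $r_n^k$ be the endpoints from Step~1, before any move. If $x\in J_n$ and $x<r_n$, then $PV(n,x)>PV(o)$, so $x\in R_n^k$ for large $k$. If $x\in J_n$ and $r_n<x\le a_n$, then $PV(n,x)<PV(o)$ because there are no flat pairs, so $x\notin R_n^k$ for large $k$. Points above $a_n$ are never in $R_n^k$. Hence $r_n^k\to r_n$.

The moves for a regular family can be made to preserve this. If $r_n$ is not moved, move $r_n^k$ by less than $1/k$. If it is moved, then the original $r_n$ lies in $R_n$, and so in $R_n^k$ for large $k$. Eventually $r_n^k$ is at that point or in the null interval to its right, and we move both thresholds to the same place.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bisection}]
We have $T_k^*=1+PV_k(o)$, so $V_k$ satisfies the recursion for $W_\kappa$ with $\kappa=T_k^*$. The two functions therefore agree for $n\ge1$. They give the same decisions, and $f(T_k^*)=T_k^*$. Minima and averages preserve concavity, so $f(\kappa)-\kappa$ is concave. It equals $1$ at $\kappa=0$ and vanishes at $T_k^*$. It is therefore positive before $T_k^*$ and negative after.
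\end{proof}

\subsection{Proofs from Section~\ref{sec:ties}}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
(a) Steps~1--3 apply equally to $D=\{(n,x):n\ge1,\ x\ge a_n\}$. Each $L_n$ is positive and continuous on $J_n$, and
\[
L_n(x)\,Pv(n,x)=\int v(n+1,x+y)\,L_{n+1}(x+y)\,\nu(dy).
\]
By Fatou's lemma, $P$ preserves lower semicontinuity of nonnegative functions. As $D$ is now closed, every $v_j$ is lower semicontinuous, and so is $PV=\sup_j Pv_j$. The rejection set $\{x\in J_n:x<a_n,\ PV(n,x)>PV(o)\}$ is thus a relatively open initial segment. It has the form $J_n\cap(-\infty,r_n)$.

(b) Let $S(X)=X$. Let $\nu$ put mass $1$ on each of $-1,0,1$, and mass $\varepsilon2^{-j}$ on $1/j$ for each $j\ge2$. Let $e^\mu$ be uniform on $\{1/100,\,5,\,10\}$, and take $s=\log7$ and $\alpha=q(2,1)$. By \eqref{eq:cheb}, $q$ is strictly decreasing, so $a_2=1$.

At $\varepsilon=0$, the probabilities of the outcomes $0$ and $1$ under the three effects are
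\[
\Bigl(\frac{100}{10101},\frac1{10101}\Bigr),\qquad
\Bigl(\frac5{31},\frac{25}{31}\Bigr),\qquad
\Bigl(\frac{10}{111},\frac{100}{111}\Bigr).
\]
To three decimal places, these give
\begin{gather*}
q(1,1)=0.472,\qquad \alpha=0.616,\qquad q(1,0)=0.655,\qquad q(o)=0.667,\\
\P(X_1=1)=0.569,\qquad \P(X_2=1\mid X_1=0)=0.808.
\end{gather*}
By continuity we can fix a small $\varepsilon>0$ such that, for all large $j$, the state $(1,1)$ is in $D$, the states $o$, $(1,0)$ and $(1,1/j)$ are not, and
\[
\P(X_1=1)>0.5,\qquad \P(X_1\le0)>0.4,\qquad \P(X_2=1\mid X_1=1/j)>0.8.
\]
Observing each experiment once shows that $T^*<2$. The first observation fails with probability above $0.4$, so $T^*>1.4$.

Rejecting costs $T^*$. From $(1,0)$ the next observation cannot give a discovery, so continuing costs at least $2>T^*$. From $(1,1/j)$ the outcome $1$ gives a discovery, so continuing costs at most $1+0.2\,T^*<T^*$. Each of these states has positive probability. An optimal threshold policy must therefore reject at $S_1=0$ and continue at $S_1=1/j$ for all large $j$. No rule that rejects exactly when $S_1<r_1$ does both.
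\end{proof}

\end{document}
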